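# The Hardest Risk Level in Online CVaR Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for online optimization of the Conditional Value-at-Risk (CVaR) deteriorate as the risk level $\alpha$ tends to zero, which suggests that the most cautious learner has the hardest task. This work shows that the suggestion is false under a common assumption, namely that the density of the cost is bounded below. We consider convex costs in dimension $d$, varying risk levels, and one sample per round. With first-order feedback, we determine the minimax dynamic regret up to a factor $\mathcal O(\log^2T)$, jointly in the dimension, the permitted risk levels, the horizon $T$, and the variation budget. Without variation and for long horizons, the rate is $\min\{\sqrt{d\alpha T},\sqrt{T/\alpha}\}$. The hardest level is $d^{-1/2}$, and as $\alpha\to0$ the regret falls to $\tilde{\mathcal O}(d)$. With zeroth-order feedback, the same rates hold up to a polynomial in $d$ and $\log T$. The results extend to every polynomial decay of the cost distribution at its upper endpoint.

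**Index Terms:** Conditional Value-at-Risk, cutting planes, dynamic regret, minimax lower bounds, online convex optimization.

## I. Introduction

A learner in a high-stakes application may care more about its worst outcomes than about its average cost. CVaR at level $\alpha$, the mean of the worst $\alpha$-fraction of outcomes, expresses this preference and preserves convexity [1]. When the environment changes, performance is measured by dynamic regret under a budget on the variation of the costs [2].

Online CVaR optimization has been studied for stationary costs [3] and drifting distributions [4]. Wang, Wang and Johansson [5] also let the level $\alpha_t\in(0,1]$ vary. With $V$ the sum of the function and risk-level variations, they obtain regret $\tilde{\mathcal O}(T^{2/3}V^{1/3})$ from gradients and $\tilde{\mathcal O}(T^{4/5}V^{1/5})$ from values. The first bound assumes that the density of the cost is bounded above and below. Both need polynomially many samples per round, and both hide factors as large as $(\min_t\alpha_t)^{-2}$. Since this model lets the level range over all of $(0,1]$, it invites a question: *which risk level is the hardest to learn, and how hard is it?*

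Two earlier results bear on it. For stationary problems, Levy et al. [6] show that about $\alpha^{-1}\epsilon^{-2}$ gradients are necessary and sufficient for accuracy $\epsilon$ without distributional assumptions. Under a density lower bound, they show that $\mathcal O(\epsilon^{-3})$ gradients suffice at every level. For finitely many arms, Galichet et al. [7] use a similar assumption to analyze the limit $\alpha\to0$. Neither result describes how the level interacts with dimension or drift.

In this work, we show that under a density lower bound the minimax regret at level $\alpha$, with one first-order sample per round, is
$$
\min\Big\{d+\sqrt{d\alpha T},\ \sqrt{T/\alpha},\ T^{2/3}\Big\}
+\min\Big\{(dV)^{1/3}T^{2/3},\ (V/\alpha^2)^{1/3}T^{2/3},\ V^{1/5}T^{4/5}\Big\} \tag{1}
$$
up to logarithmic factors. The entries $\sqrt{T/\alpha}$ and $T^{2/3}$ are the regret counterparts of the upper bounds in [6]. The entries containing $d$ reflect a different effect. Only $\alpha N$ of $N$ samples fall in the tail, but the tail has width $\mathcal O(\alpha)$, so its mean can be estimated to about $\sqrt{\alpha/N}$. The difficulty is to keep this gain while optimizing, since the stochastic gradients have size $1/\alpha$.

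Our contributions are as follows.

1. We give a first-order algorithm whose regret under varying levels is, up to logarithms, at most the largest value of (1) over the levels used (Theorem 1).
2. We obtain the same guarantee from function values, up to a polynomial in $d$ and $\log T$ (Theorem 2).
3. We prove a matching lower bound for all $d,\alpha,T,V$ (Theorem 3). The hardest level is therefore $d^{-1/2}$, and a lower limit on the levels is never needed (Corollary 1).

All three theorems are proved for a general tail exponent.

Section II formulates the problem. Sections III and IV treat first- and zeroth-order feedback, Section V proves the lower bound, and Section VI concludes. The lemmas are proved in the Appendix.

**Notations:** The Euclidean norm and unit ball are $\|\cdot\|$ and $\mathbb B$, the projection onto $K$ is $\mathcal P_K$, and $[y]_+=\max\{y,0\}$. The symbols $\mathcal O$, $\Omega$ and $\asymp$ hide universal constants, and $\tilde{\mathcal O}$ also hides powers of $\log T$. We write $\mathrm{poly}$ for a quantity bounded by a universal polynomial in $d$ and $\log T$.

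## II. Problem Formulation

Let $\mathcal X\subseteq\mathbb B\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $T\ge2$. Costs $J_t:\mathcal X\times\Xi\to[0,1]$ and levels $\alpha_t\in(0,1]$ are fixed in advance. The noises $\xi_t$ are independent copies of $\xi$ and are not observed. In round $t$ the learner is told $\alpha_t$, plays $x_t\in\mathcal X$, and observes $J_t(x_t,\xi_t)$. In the first-order case it also observes $\nabla J_t(x_t,\xi_t)$.

**Assumption 1.** Each $J_t(\cdot,\xi)$ is convex, and $\nabla J_t(x,\xi)$ is a measurable choice of subgradient with norm at most one.

**Definition 1** ([5]). The function and risk-level variations are
$$
V_f=\sum_{t=2}^T\sup_{x\in\mathcal X}\mathbb E|J_t(x,\xi)-J_{t-1}(x,\xi)|,\qquad V_\alpha=\sum_{t=2}^T|\alpha_t-\alpha_{t-1}|.
$$

The learner knows a budget $V\in[0,T]$ with $V_f+V_\alpha\le V$.

### A. CVaR

For a random variable $Z\in[0,1]$, let $\mathrm{VaR}_\alpha[Z]=\min\{\nu\ge0:\mathbb P(Z>\nu)\le\alpha\}$. By [1],
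$$
\mathrm{CVaR}_\alpha[Z]=\min_{\nu\in\mathbb R}\big\{\nu+\alpha^{-1}\mathbb E[Z-\nu]_+\big\}, \tag{2}
$$
and $\mathrm{VaR}_\alpha[Z]$ attains the minimum. The function $C_t(x)=\mathrm{CVaR}_{\alpha_t}[J_t(x,\xi)]$ is convex. The dynamic regret is
$$
\mathrm{DR}(T)=\sum_{t=1}^T\Big(C_t(x_t)-\min_{\mathcal X}C_t\Big).
$$

Let $M_t(x)$ be the essential supremum of $J_t(x,\xi)$.

**Assumption 2.** For a known $\gamma\in(0,1]$ and all $t$, $x\in\mathcal X$ and $y\in[0,1]$,
$$
\mathbb P\big(J_t(x,\xi)>M_t(x)-y\big)\ge y^{1/\gamma}.
$$

The constants in both assumptions have been set to one by rescaling. A density bounded below on its supporting interval, as in [5, Assumption 4], gives $\gamma=1$. So does any cost that is Lipschitz in a uniformly distributed scalar noise, such as the parking model of [5]. Assumption 2 implies
$$
M_t(x)-\alpha^\gamma\le\mathrm{VaR}_\alpha[J_t(x,\xi)]\le\mathrm{CVaR}_\alpha[J_t(x,\xi)]\le M_t(x). \tag{3}
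$$

### B. The regret rate

For $b\in(0,1]$, define
$$
k(b)=\min\{d,b^{-2\gamma}\},\qquad
\theta(b)=\max\Big\{\Big(\frac{k(b)}{bT}\Big)^{1/2},\Big(\frac{k(b)V}{b^{2+\gamma}T}\Big)^{1/3}\Big\}. \tag{4}
$$
The function $\theta$ is continuous and strictly decreasing, and $\theta(1/T)\ge1\ge\theta(1)$. Let $\alpha_0\in[1/T,1]$ solve $\theta(\alpha_0)=1$. The rate in all three theorems is
$$
\Psi(\alpha)=T\,b^\gamma\,\theta(b),\qquad b=\max\{\alpha,\alpha_0\}.
$$

**Lemma 1.** *If $\gamma=1$, then $\Psi(\alpha)$ is within a universal constant factor of (1).*

### C. Reduction to windows

To each $b\in[\alpha_0,1]$ we attach the parameters
$$
w=b^\gamma,\quad \lambda=w/b\ge1,\quad k=k(b),\quad\theta=\theta(b)\le1,\quad\Delta=\lceil k/(b\theta^2)\rceil. \tag{5}
$$
Here $w$ bounds the width of the tail, and $w\theta$ is the target regret per round. Directly from (4),
$$
\frac1b\le\Delta\le T,\qquad \frac{k\lambda}{\theta}\le\Delta w\theta,\qquad\frac{\Delta V}b\le2Tw\theta,\qquad w\theta\ge\frac1T. \tag{6}
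$$

Both algorithms work at the level $\beta_t=\max\{\alpha_t,\alpha_0\}$. Round $t$ belongs to the *band* $b\in\{\alpha_0,2\alpha_0,4\alpha_0,\dots\}$ for which $b\le\beta_t<2b$. The rounds of each band are grouped, in order, into *windows* of $\Delta$ rounds, the last possibly shorter. Each window has its own fresh copy of the algorithm, which is paused during rounds of other bands.

The *drift* $v$ of a window is the part of $V_f+V_\alpha$ accumulated between its first and last rounds. Put
$$
H_t(x,\nu)=\nu+\beta_t^{-1}\mathbb E[J_t(x,\xi)-\nu]_+,\qquad \bar C_t(x)=\min_\nu H_t(x,\nu),\qquad\bar C_t^*=\min_{\mathcal X}\bar C_t .
$$
The regret $\mathcal R$ of a window is the sum of $\bar C_t(x_t)-\bar C_t^*$ over its rounds.

**Lemma 2.** *For rounds $r,t$ of one window, $x\in\mathcal X$, and $\nu=\mathrm{VaR}_{\beta_r}[J_r(x,\xi)]$,*
$$
\bar C_t(x)\le H_t(x,\nu)\le\bar C_r(x)+v/b.
$$

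**Lemma 3.** *If $P\ge1$ and every window satisfies $\mathbb E\mathcal R\le P\Delta(w\theta+v/b)$, then $\mathbb E\,\mathrm{DR}(T)=\mathcal O(P\log T)\max_t\Psi(\alpha_t)$.*

In the next two sections we fix a window and renumber its rounds $1,\dots,m$, where $m\le\Delta$.

## III. First-Order Case

The learner maintains a pair $z_t=(x_t,\nu_t)$. Let $I_t=\mathbf 1\{J_t(x_t,\xi_t)>\nu_t\}$. The vector
$$
g_t=\big(I_t\nabla J_t(x_t,\xi_t)/\beta_t,\ 1-I_t/\beta_t\big)
$$
is a subgradient at $z_t$ of the convex function $\hat H_t(x,\nu)=\nu+[J_t(x,\xi_t)-\nu]_+/\beta_t$, whose expectation is $H_t$.

### A. First-order algorithm

For wide tails we use gradient descent [8]. For narrow tails we play the centroid of a log-concave weight and update the weight multiplicatively. Paes Leme et al. [9] use such a scheme, with affine factors, for contextual search. Here an affine factor would need a step size of order $b$ to remain nonnegative. We use instead
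$$
\phi(r)=\begin{cases}[1+r]_+,&r\le0,\\[2pt] 1+\dfrac r{1+3r},&r\ge0.\end{cases}
$$
This function is nondecreasing and log-concave. A small gradient tilts the weight, while a large gradient acts as a cutting plane.

**Algorithm 1: First-order learning on a window**

*If $d>w^{-2}$:* Let $\eta=\sqrt{b/\Delta}$, choose any $x_1\in\mathcal X$, and set $\nu_1=1$. In each round, play $x_t$ and set $z_{t+1}=\mathcal P_{\mathcal X\times\mathbb R}(z_t-\eta g_t)$.

*If $d\le w^{-2}$:* Let $\eta=\theta/(400\lambda)$ and $W_1\equiv1$ on $\mathcal Z=\mathcal X\times[0,1]$. In each round:

1. Set $z_t=\int_{\mathcal Z} zW_t(z)\,dz\big/\int_{\mathcal Z} W_t(z)\,dz$ and play $x_t$.
2. Set $W_{t+1}(z)=W_t(z)\,\phi(\eta\langle g_t,z_t-z\rangle)$.

Each $W_t$ is log-concave. Its integral is positive, because every update has $\phi\ge1$ on a half-space containing the current centroid.

### B. Regret analysis

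The first lemma shows that the total weight cannot increase, however large the gradient is.

**Lemma 4.** *If a real random variable $R$ has mean zero and a log-concave density, then $\mathbb E\phi(R)\le1$.*

Since $\phi$ is bounded, the update discards most of a large observation. The second lemma shows that a truncated observation still controls the CVaR.

**Lemma 5.** *For $(x,\nu)\in\mathcal Z$, let $X=\min\{[J_t(x,\xi)-\nu]_+/\beta_t,\ 8\lambda\}$. Then*
$$
\nu+\mathbb EX\ge\bar C_t(x),\qquad \nu+\tfrac12\mathbb EX\ge\bar C_t(x)-16w.
$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 achieves*
$$
\mathbb E\,\mathrm{DR}(T)=\mathcal O(\log^2T)\,\max_t\Psi(\alpha_t).
$$

*Proof.* We verify the hypothesis of Lemma 3 with $P=\mathcal O(\log T)$. Let $x^\circ$ minimize $\bar C_1$, and set
$$
\nu^\circ=\max_{r\le m}\mathrm{VaR}_{\beta_r}[J_r(x^\circ,\xi)],\qquad z^\circ=(x^\circ,\nu^\circ)\in\mathcal Z.
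$$
If $r$ attains the maximum, three applications of Lemma 2 give $H_t(z^\circ)\le\bar C_r(x^\circ)+v/b\le\bar C_1^*+2v/b\le\bar C_t^*+3v/b$. Hence
$$
\rho_t:=H_t(z^\circ)-\bar C_t^*\in[0,3v/b]. \tag{7}
$$

*Case $d>w^{-2}$.* The threshold is never projected, so $\nu_\tau=1+\eta\sum_{t<\tau}(I_t/\beta_t-1)$. At the last $\tau$ with $I_\tau=1$, if there is one, we have $\nu_\tau<1$. Thus $\sum_tI_t/\beta_t\le m+1/b\le2\Delta$, and
$$
\sum_t\|g_t\|^2\le\sum_t(1+2I_t/\beta_t^2)\le5\Delta/b.
$$
Telescoping $\|z_t-z^\circ\|^2$ and using $\|z_1-z^\circ\|^2\le5$, we obtain
$$
\sum_t\big(\hat H_t(z_t)-\hat H_t(z^\circ)\big)\le\frac5{2\eta}+\frac{5\eta\Delta}{2b}=5\sqrt{\Delta/b}\le5\Delta w\theta.
$$
The last step uses $k=w^{-2}$ in (5). Since $\bar C_t(x_t)\le H_t(z_t)$, taking expectations and using (7) gives $\mathbb E\mathcal R\le5\Delta(w\theta+v/b)$.

*Case $d\le w^{-2}$.* Let $X_t$ be the variable of Lemma 5 evaluated at $z_t$ and $\xi_t$, and put
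$$
Y_t=[J_t(x^\circ,\xi_t)-\nu^\circ]_+/\beta_t,\qquad\zeta_t=\nu_t-\nu^\circ+X_t-Y_t .
$$
By (3) and the choice of $\nu^\circ$, we have $Y_t\le\beta_t^{\gamma-1}\le\lambda$ almost surely and $\mathbb P(Y_t>0)\le\beta_t$. Consequently $\mathbb EY_t\le2w$ and $|\zeta_t|\le9\lambda$. Convexity gives
$$
\langle g_t,z_t-z^\circ\rangle\ge\hat H_t(z_t)-\hat H_t(z^\circ)\ge\zeta_t. \tag{8}
$$

Apply Lemma 4 to $\eta\langle g_t,z_t-z\rangle$, with $z$ drawn from the density proportional to $W_t$. The case $g_t=0$ is trivial. This yields $\int W_{m+1}\le\mathrm{vol}(\mathcal Z)$.

For a lower bound on this integral, we shrink $\mathcal Z$ toward the comparator, as in the analysis of universal portfolios [10]. Let $\varepsilon=1/(3T^2)$. Every $z\in(1-\varepsilon)z^\circ+\varepsilon\mathcal Z$ satisfies $|\langle g_t,z-z^\circ\rangle|\le3\varepsilon/b\le1/T$.

On $[-1/2,\infty)$, the function $\ln\phi$ is 2-Lipschitz and $\ln\phi(r)\ge r-4r^2$. The latter follows from $\ln(1+r)\ge r-r^2$ for $r\le0$, and from $\ln\phi\ge1-1/\phi=r/(1+4r)$ for $r\ge0$. By (8), every point $z$ of the shrunken set therefore satisfies
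$$
\ln W_{m+1}(z)\ge\sum_t\ln\phi(\eta\zeta_t-\eta/T)\ge\sum_t(\eta\zeta_t-4\eta^2\zeta_t^2)-2\eta .
$$
That set has volume $\varepsilon^{d+1}\mathrm{vol}(\mathcal Z)$, so almost surely
$$
\sum_t(\zeta_t-4\eta\zeta_t^2)\le2+\frac{(d+1)\ln(3T^2)}\eta. \tag{9}
$$

It remains to bound the second moments. Let $\mathbb E_t$ denote expectation given the past, and set $e_t=\nu_t+\mathbb E_tX_t-\bar C_t^*$. Lemma 5 gives
$$
e_t\ge\bar C_t(x_t)-\bar C_t^*\ge0,\qquad\mathbb E_tX_t\le2e_t+32w.
$$
Moreover $\mathbb E_t\zeta_t=e_t-\rho_t$, so $|\nu_t-\nu^\circ|\le e_t+\rho_t+\mathbb E_tX_t+\mathbb EY_t$. Therefore
$$
\mathbb E_t|\zeta_t|\le e_t+\rho_t+2\mathbb E_tX_t+2\mathbb EY_t\le5e_t+\rho_t+68w .
$$
Since $4\eta|\zeta_t|\le0.09\,\theta$, it follows that
$$
4\eta\,\mathbb E_t\zeta_t^2\le\tfrac12e_t+\rho_t+7w\theta .
$$
Taking expectations in (9) and using (7), we obtain
$$
\tfrac12\mathbb E\mathcal R\le2+\frac{400(d+1)\lambda\ln(3T^2)}\theta+\Delta\Big(7w\theta+\frac{6v}b\Big).
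$$
Here $k=d$, so (6) gives $1\le d\lambda/\theta\le\Delta w\theta$. This is the required bound. ∎

**Remark 1.** The proof needs only $\langle g_t,z_t-z^\circ\rangle\ge-2\lambda$, although this inner product can be as large as order $1/b$. For $\gamma=1$ we have $\lambda=1$, so the step size need not shrink with the risk level.

## IV. Zeroth-Order Case

This section uses cost values only. Fix a window and write $f=\bar C_1$, $f^*=\min_{\mathcal X}f$, and $\omega=4v/b$. By Lemma 2, minimizing $f$ in place of each $\bar C_t$ costs at most $2v/b$ per round. The learner does not know $\omega$.

### A. Zeroth-order algorithm

For a precision $s\in(0,1]$, the routine $\mathrm{Est}(x,s)$ plays $x$ in $2\lceil8\ln T\rceil+1$ batches of $\lceil64\lambda/s+1024\lambda w/s^2\rceil$ rounds each. It computes the empirical CVaR of each batch at level $\beta_1$ and returns the median.

**Lemma 6.** *Conditionally on the past, $|\mathrm{Est}(x,s)-f(x)|\le s+\omega$ with probability at least $1-T^{-2}$.*

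As in [11], a poor action must be abandoned after a coarse estimate. We therefore need an optimization procedure that tolerates *relative* errors. Its construction uses finite differences at a random point, an idea from [12].

**Lemma 7.** *There are $\delta\in(0,1/10]$ with $1/\delta=\mathrm{poly}$, and a randomized search that always stops after $\mathrm{poly}$ queries in $\mathcal X$, with the following property. Let $1/T\le\epsilon\le1/8$, and let $F:\mathcal X\to[\epsilon,2]$ be convex with $\min F=\epsilon$. Say that the search fails if every query $x$ and its answer $\hat F$ satisfy both*
$$
|\hat F-F(x)|\le2\delta\hat F\qquad\text{and}\qquad F(x)>2\epsilon .
$$
*Then the probability of failure is at most $T^{-2}$.*

**Algorithm 2: Zeroth-order learning on a window** (interrupted when the window ends)

1. Set $U=1$ and $\epsilon=1/8$, and choose any $\bar x\in\mathcal X$.
2. While $\epsilon\ge w\theta$, perform the following phase.
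   - Set $c=U-4\epsilon$ and run the search of Lemma 7.
   - To answer a query $x$, compute $\hat F=\max\{\mathrm{Est}(x,s)-c,\epsilon\}$ for $s=1,\frac12,\frac14,\dots$, and return $\hat F$ as soon as $s\le\delta\hat F$.
   - If some answer is at most $5\epsilon/2$, let $\bar x$ be one such query and set $U\leftarrow U-\epsilon$.
   - Set $\epsilon\leftarrow7\epsilon/8$.
3. Play $\bar x$ in all remaining rounds.

### B. Regret analysis

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 achieves*
$$
\mathbb E\,\mathrm{DR}(T)\le\mathrm{poly}\cdot\max_t\Psi(\alpha_t).
$$

*Proof.* By (6), there are $\mathcal O(\log T)$ phases, each with $\epsilon\ge1/T$. The total decrease of $U$ is at most one. Hence, in each phase, $F=\max\{f-c,\epsilon\}$ is convex with values in $[\epsilon,2]$.

Outside an event of probability $\mathcal O(1/T)$, every completed call of $\mathrm{Est}$ obeys Lemma 6, and no completed search with $\min F=\epsilon$ fails. The exceptional event contributes $\mathcal O(1)=\mathcal O(\Delta w\theta)$ to $\mathbb E\mathcal R$, and we now exclude it.

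We claim that initially and after each phase,
$$
f(\bar x)\le U+\omega,\qquad U-f^*\le8\max\{\epsilon,\omega/\delta\}. \tag{10}
$$
Both statements hold initially. An answer $\hat F\le5\epsilon/2$ at $x$ implies
$$
f(x)\le c+(1+\delta)\hat F+\omega\le U-\epsilon+\omega,
$$
which preserves the first.

If $\epsilon<\omega/\delta$, the second is preserved because $U$ never increases. Otherwise $U-f^*\le8\epsilon$, and every answer has error at most $s+\omega\le2\delta\hat F$. There are two possibilities.

- If $f^*>c+\epsilon$, then $U-f^*<3\epsilon$.
- If $f^*\le c+\epsilon$, then $\min F=\epsilon$, so some query has $F(x)\le2\epsilon$. Its answer is at most $2\epsilon/(1-2\delta)\le5\epsilon/2$, and $U$ decreases by $\epsilon$.

Either way $U-f^*\le7\epsilon$ before $\epsilon$ is updated, which proves (10).

Now consider a call $\mathrm{Est}(x,s)$ with $s\le1/2$, completed or not. The preceding call produced a value with $\epsilon\le\hat F<2s/\delta$. Thus $f(x)\le U+2s/\delta+2s+\omega$, and (10) gives
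$$
s>\delta\epsilon/2\ge\delta w\theta/2,\qquad f(x)-f^*\le(20s+9\omega)/\delta .
$$
Both inequalities are trivial for $s=1$. Summed over the rounds of the call, the term $20s/\delta$ contributes
$$
\mathcal O(\log T)\,\frac{\lambda+\lambda w/s}\delta=\mathcal O\Big(\frac{\lambda\log T}{\delta^2\theta}\Big).
$$
The number of calls is $\mathrm{poly}$. In Step 3, (10) gives $f(\bar x)-f^*\le8w\theta+9\omega/\delta$. Altogether,
$$
\mathbb E\mathcal R\le\mathrm{poly}\cdot\big(\lambda/\theta+\Delta w\theta+\Delta v/b\big).
$$
Since $\lambda/\theta\le\Delta w\theta$ by (6), Lemma 3 completes the proof. ∎

**Remark 2.** For fixed $d$ and $\gamma=1$, Theorem 2 gives regret $\tilde{\mathcal O}\big(1+\sqrt{T\max_t\alpha_t}+T^{2/3}V^{1/3}\big)$ from one value per round. The largest risk level enters this bound, and the smallest does not.

## V. Lower Bound

**Theorem 3.** *Let $\mathcal X=\mathbb B$, and fix $d\ge1$, $T\ge2$, $V\in[0,T]$ and $\alpha,\gamma\in(0,1]$. For every randomized first-order algorithm, there is an instance satisfying Assumptions 1 and 2, with $\alpha_t\equiv\alpha$ and $V_f\le V$, on which $\mathbb E\,\mathrm{DR}(T)=\Omega(\Psi(\alpha))$.*

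*Proof.* Use the parameters (5) for $b=\max\{\alpha,\alpha_0\}$. Let $n=\lfloor k\rfloor$, so that $k/2\le n\le d$ and $nw^2\le1$. Divide time into blocks of $\Delta$ rounds. Each block receives an independent uniform vector $\sigma\in\{\pm1\}^n$, padded with zeros to lie in $\mathbb R^d$, which determines its cost.

Call a round *early* if at most $k/(8b\theta^2)$ rounds of its block precede it. We construct costs with two properties:

- **(a)** A change of $\sigma$ adds at most $bw\theta$ to $V_f$.
- **(b)** Each early round has expected regret at least $w\theta/768$.

These imply the theorem. If the first entry attains the maximum in (4), then $\Delta=T$ and $V_f=0$. Otherwise (a) gives $V_f\le(T/\Delta)bw\theta\le Tb^2w\theta^3/k=V$. There are at least $T/(2\Delta)$ full blocks, each with at least $\Delta/8$ early rounds. So (b) gives regret $\Omega(Tw\theta)$ on average over the sign vectors, and hence for some choice of them.

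Let $u$ be uniform on $[0,1]$ and put $q(u)=\min\{\lambda u,u^\gamma\}$, which equals $\lambda u$ on $[0,b]$. The costs have the form
$$
J(x,\xi)=\frac12+\frac1{16}\Big((1-\chi(u))f_0(x)+\chi(u)f_1(x)-4q(u)\Big), \tag{11}
$$
with the corresponding combination of subgradients. In both cases below, the ingredients satisfy these conditions:

- The weight $\chi:[0,1]\to[0,1]$ is $(1/b)$-Lipschitz and vanishes on $[b,1]$.
- The functions $f_0,f_1$ are convex and 1-Lipschitz, with $0\le f_0\le1$ and $|f_1-f_0|\le w$ on $\mathbb B$.
- Only $f_1$ depends on $\sigma$. It may be random, independently of $u$, but then $\chi(0)=0$.

It follows that $J\in[0,1]$ and that Assumption 1 holds. Also, $J$ is strictly decreasing in $u$, and its value at $u=0$ is its essential supremum $M(x)$. Since $w|\chi(u)-\chi(0)|\le q(u)$, we have $J\ge M(x)-\frac5{16}u^\gamma$, which gives Assumption 2. Rounds with $u\ge b$ reveal nothing about $\sigma$.

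*Case $\alpha\ge\alpha_0$.* Here $b=\alpha$. Let $\xi=(u,i,u')$ have independent components, with $i$ uniform on $\{1,\dots,n\}$ and $u'$ uniform on $[-1,1]$. Put $\varsigma=\operatorname{sgn}(u'+\theta\sigma_i/2)$, so that $\mathbb E[\varsigma\mid i]=\theta\sigma_i/2$. With $a=n^{-1/2}\ge w$ and $K=[-a,a]^n\times\{0\}\subseteq\mathbb B$, take
$$
\chi(u)=\frac ub\Big[1-\frac ub\Big]_+^2,\qquad f_0(x)=\min_{y\in K}\|x-y\|,\qquad f_1(x)=\min_{y\in K}\Big\{\|x-y\|-\frac{w\varsigma y_i}a\Big\}.
$$
Choose the subgradient of $f_1$ as a function of $(x,i,\varsigma)$. Changing $\sigma$ changes $J$ only if $u<b$ and $|u'|\le\theta/2$, and then by at most $w/8$. This proves (a).

The value of $J$ at $u=b$ is deterministic, so the worst $\alpha$-fraction of outcomes is exactly $\{u<b\}$. The mean of $\chi$ on $[0,b]$ is $1/12$, and thus
$$
C_t(x)=\text{const}+\tfrac1{192}\big(11f_0(x)+\mathbb Ef_1(x)\big).
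$$
Let $\pi=\mathcal P_K(x)$. Projection is nonexpansive and $w\le a$, so $f_1(x)\ge-w\varsigma\pi_i/a$, with equality on $K$. Comparing $x$ with $a\sigma$ gives
$$
C_t(x)-\min C_t\ge\frac{w\theta}{384}\Big(1-\frac{\langle\sigma,\pi\rangle}{na}\Big). \tag{12}
$$

We now apply Assouad's argument. After each round, give the learner $u$, and also $(i,\varsigma)$ if $u<b$. This determines its feedback. If two sign vectors differ in one coordinate, the laws of one such observation have Kullback–Leibler divergence
$$
\frac bn\cdot\frac\theta2\ln\frac{2+\theta}{2-\theta}\le\frac{b\theta^2}n .
$$
Before an early round, the total divergence is at most $k/(8n)\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $|\pi_j|\le a$, the action in that round satisfies $\mathbb E[\sigma_j\pi_j]\le a/2$ for every $j$. Substituting into (12) proves (b).

*Case $\alpha<\alpha_0$.* Here $b=\alpha_0$ and $\theta=1$. Take $\xi=u$ and
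$$
\chi(u)=\frac12\Big[1-\frac ub\Big]_+^2,\qquad f_0(x)=\max\{w,|x_1|,\dots,|x_n|\},\qquad f_1(x)=\max_{i\le n}|x_i-w\sigma_i| .
$$
The subgradient of $f_1$ is taken from the smallest maximizing index. Property (a) is immediate. The point $w\sigma\in\mathbb B$ minimizes both $f_0$ and $f_1$, and the mean of $\chi$ on $[0,\alpha]$ is at least $1/6$. Therefore
$$
C_t(x)-\min C_t\ge f_1(x)/96. \tag{13}
$$

We bound the information about $\sigma$ by the string-guessing argument of [13]. After the learner plays $x$, reveal $u$. If $u<b$, also reveal the hidden signs one at a time, in decreasing order of $|x_i|$ with smaller indices first among ties. Stop when a revealed sign has $\sigma_ix_i\le0$ or none remain.

At the stopping index, $|x_i-w\sigma_i|=|x_i|+w$. No hidden coordinate can then be the smallest maximizing index, so the revealed data determine the feedback. The hidden signs remain independent and uniform. Each revelation therefore stops the process with probability at least $1/2$, and a round reveals at most $2b$ signs in expectation.

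Before an early round, the expected number of revealed signs is at most $k/4\le n/2$. With probability at least $1/2$, some sign $\sigma_j$ is still hidden. In that event, the conditional mean of $f_1(x)\ge|x_j-w\sigma_j|$ is at least $w$. By (13), the expected regret of the round is at least $w/192$, which proves (b). ∎

**Remark 3.** For $\gamma=1$, the derivative of (11) in $u$ lies in $[-5/16,-3/16]$, and the values at $u=0$ and $u=1$ are deterministic. The density of the cost thus lies between $16/5$ and $16/3$ on its support. Two-sided density bounds, as in [5], do not improve the rate.

Theorems 1–3 and Lemma 1 now answer the question of Section I.

**Corollary 1.** *Let $\mathcal X=\mathbb B$, and let the levels range over a nonempty set $A\subseteq(0,1]$, subject to $V_f+V_\alpha\le V$. The minimax expected dynamic regret equals $\sup_{\alpha\in A}\Psi(\alpha)$, up to a factor $\mathcal O(\log^2T)$ with first-order feedback and a factor $\mathrm{poly}$ with zeroth-order feedback. For $\gamma=1$,*
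$$
\max_{0<\alpha\le1}\Psi(\alpha)=\Psi(d^{-1/2})\asymp\min\{d^{1/4}\sqrt T,\ T^{2/3}\}+\min\{(dV)^{1/3}T^{2/3},\ V^{1/5}T^{4/5}\}.
$$

For the last claim, note that $Tb\,\theta(b)=\max\{\sqrt{k(b)bT},\,(k(b)V)^{1/3}T^{2/3}\}$ is nondecreasing for $b\le d^{-1/2}$ and nonincreasing afterward. Table I lists the regimes.

**Table I. First-order minimax regret, up to logarithms, for $\gamma=1$ and $d\le\min\{T^{2/3},(T/V)^{2/5}\}$**

| Risk level | Stationary term | Variation term |
|---|---|---|
| $\alpha\le d/T$ | $d$ | $(dV)^{1/3}T^{2/3}$ |
| $d/T\le\alpha\le d^{-1/2}$ | $\sqrt{d\alpha T}$ | $(dV)^{1/3}T^{2/3}$ |
| $\alpha\ge d^{-1/2}$ | $\sqrt{T/\alpha}$ | $(V/\alpha^2)^{1/3}T^{2/3}$ |

**Remark 4.** For general $\gamma$, with $V=0$ and $\alpha\ge\alpha_0$, the rate is $\min\{\sqrt d\,\alpha^\gamma,1\}\sqrt{T/\alpha}$. Greater risk aversion can thus reduce the rate only when $\gamma>1/2$. In that case the hardest level is $d^{-1/(2\gamma)}$.

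## VI. Conclusion

This paper determined how the minimax dynamic regret of CVaR learning depends jointly on the risk level and the dimension. When the density of the cost is bounded below, the rate peaks at the level $d^{-1/2}$. Below that level, the stationary term shrinks and the variation term stops growing.

Several limitations remain. The guarantees hold in expectation and require knowledge of $V$ and $\gamma$. Algorithm 1 is analyzed with exact centroids, and we make no claim about its running time. The lower bound allows nonsmooth costs and concerns the joint budget $V_f+V_\alpha$. The exact power of $d$ under zeroth-order feedback is open.

## Appendix

*Proof of Lemma 1.* Let $\theta_1,\theta_2$ be the two entries of the maximum in (4). They equal one at
$$
a_1=\min\{d/T,T^{-1/3}\},\qquad a_2=\min\{(dV/T)^{1/3},(V/T)^{1/5}\},
$$
respectively, except that $\theta_2\equiv0$ and $a_2=0$ when $V=0$. Put $b_i=\max\{\alpha,a_i\}$ and $\Psi_i=Tb_i\theta_i(b_i)$.

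Then $\Psi=\max\{\Psi_1,\Psi_2\}$. This is clear for $\alpha\ge\alpha_0=\max\{a_1,a_2\}$. For $\alpha<\alpha_0$, we have $\Psi_i\le Tb_i\le T\alpha_0=\Psi$, with equality for one $i$.

If $d\le T^{2/3}$, then $\Psi_1=\min\{\max\{d,\sqrt{d\alpha T}\},\sqrt{T/\alpha}\}\le T^{2/3}$. Otherwise $\Psi_1=\min\{\sqrt{T/\alpha},T^{2/3}\}\le d$. This gives the first term of (1). The second follows from $\Psi_2=T^{2/3}(k(b_2)V)^{1/3}$ and $k(b_2)=\min\{d,\alpha^{-2},(T/V)^{2/5}\}$. ∎

*Proof of Lemma 2.* We have $H_r(x,\nu)=\bar C_r(x)$ and $\mathbb E[J_r(x,\xi)-\nu]_+\le\beta_r$. Hence
$$
H_t(x,\nu)-\bar C_r(x)\le\frac{\mathbb E|J_t(x,\xi)-J_r(x,\xi)|}{\beta_t}+\Big|\frac1{\beta_t}-\frac1{\beta_r}\Big|\beta_r\le\frac vb .
$$
The other inequality is the definition of $\bar C_t$. ∎

*Proof of Lemma 3.* A band has at most $2T/\Delta$ windows. They span disjoint time intervals, so their drifts sum to at most $V$. By (6), their total expected regret is at most $4PTw\theta=4P\Psi(b)$. If round $t$ belongs to this band, then (4) gives $\theta(b)\le4\theta(\beta_t)$, and so $\Psi(b)\le4\Psi(\alpha_t)$. There are at most $1+\log_2T$ bands.

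Finally, $C_t=\bar C_t$ unless $\alpha_t<\alpha_0$. In that case (3) gives $0\le C_t-\bar C_t\le\alpha_0^\gamma=\Psi(\alpha_t)/T$. ∎

*Proof of Lemma 4.* We use two standard facts [14]. Marginals of log-concave functions are log-concave. A real random variable with a log-concave density lies below its mean with probability at least $1/e$.

Let $\mu=\mathbb E[R]_+=\mathbb E[-R]_+>0$. By the first fact, $S(y)=\mathbb E[-R-y]_+$ is log-concave. It satisfies $S(0)=\mu$ and, by the second fact, $S'(0)=-\mathbb P(R<0)\le-1/3$. Therefore
$$
S(1)\le\mu e^{-1/(3\mu)}\le\frac{3\mu^2}{1+3\mu}.
$$
Since $\phi(R)-1=\frac{[R]_+}{1+3[R]_+}-[-R]_++[-R-1]_+$, Jensen's inequality gives
$$
\mathbb E\phi(R)-1\le\frac\mu{1+3\mu}-\mu+\frac{3\mu^2}{1+3\mu}=0 .
$$
∎

*Proof of Lemma 5.* Let $y=M_t(x)-\nu\le1$. If $y\le8\lambda\beta_t$, the truncation is inactive. The first claim is then (2), and the second follows from $y\le16w$ and (3).

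Otherwise $y/2\ge w$. For $0\le s\le4\lambda$, Assumption 2 gives
$$
\mathbb P(X>s)\ge\mathbb P\big(J_t(x,\xi)>M_t(x)-y/2\big)\ge(y/2)^{1/\gamma}\ge\frac y{2\lambda},
$$
because $w^{1/\gamma-1}=1/\lambda$. Thus $\mathbb EX\ge2y$. This gives $\nu+\frac12\mathbb EX\ge M_t(x)\ge\bar C_t(x)$, which implies both claims. ∎

*Proof of Lemma 6.* Consider a batch of $N$ rounds. By (2), replacing each observation $J_t(x,\xi_t)$ with $J_1(x,\xi_t)$ changes the empirical CVaR by at most $v/b$ in expected absolute value.

After this replacement, let $G$ and $\hat G$ be the true and empirical distribution functions of $M_1(x)-J_1(x,\xi)$. Then
$$
M_1(x)-f(x)=\int_0^1[1-G(y)/\beta_1]_+\,dy,
$$
and the empirical CVaR satisfies the same formula with $\hat G$.

At each $y$, the expected absolute difference of the two integrands is at most $1/\sqrt{bN}$. For $G(y)\le\beta_1$, this follows from the binomial variance. For $G(y)>\beta_1$, it follows because $\mathbb E[1-\hat G(y)/\beta_1]_+$ is nonincreasing in $G(y)$.

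For $4w\le y\le1$, we also have $G(y)\ge y/\lambda\ge2\beta_1$. Chernoff's inequality then bounds the expected difference by $\mathbb P(\hat G(y)\le G(y)/2)\le e^{-Ny/(8\lambda)}$.

The expected error of the batch is therefore at most
$$
4\sqrt{\lambda w/N}+8\lambda/N+v/b\le(s+\omega)/4 .
$$
By Markov's inequality, each batch errs by more than $s+\omega$ with probability at most $1/4$. The batches are independent, and Hoeffding's inequality gives the claim for their median. ∎

*Proof of Lemma 7.* We use two facts from [15]. First, $\mathcal X$ lies in an ellipsoid of volume at most $d^d\mathrm{vol}(\mathcal X)$. Second, if the boundary of a half-space passes within $1/(2d)$ of the origin, its intersection with $\mathbb B$ lies in an ellipsoid of volume at most $e^{-\Omega(1/d)}\mathrm{vol}(\mathbb B)$.

Let $x^*$ minimize $F$. The set $S=\{F\le3\epsilon/2\}$ contains $(1-\epsilon/4)x^*+(\epsilon/4)\mathcal X$, so its volume is at least $(4T)^{-d}\mathrm{vol}(\mathcal X)$. Hence, for some $L=\mathcal O(d^2\log(dT))$, no sequence of $L$ such cuts, starting from the first ellipsoid, can retain all of $S$.

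*The search.* A *run* consists of $L$ cuts. For each cut, choose affine coordinates in which the current ellipsoid is $\mathbb B$, with basis vectors $\mathbf e_i$. Set
$$
r=\frac1{2d^{3/2}},\qquad\tau=\frac1{20\sqrt d},\qquad\delta=\frac{\tau h}{12},
$$
where $h$ is chosen below so that $r/h$ is a positive integer.

If a point of $[-r,r]^d$ lies outside $\mathcal X$, cut through it with a half-space containing $\mathcal X$. Otherwise draw $y$ uniformly from $(h\mathbb Z\cap(-r,r))^d$, query $y$ and all $y+h\mathbf e_i$, and form
$$
\hat g_i=\big(\hat F(y+h\mathbf e_i)-\hat F(y)\big)/h .
$$
Keep the half-space $\{x:\langle\hat g,x-y\rangle\le0\}$, or any half-space through $y$ if $\hat g=0$. The search performs $\lceil2\log_2T\rceil$ runs.

*Cuts at flat points retain $S$.* Call $y$ *flat* if, for every $i$,
$$
F(y+h\mathbf e_i)+F(y-h\mathbf e_i)-2F(y)\le\tau hF(y). \tag{14}
$$
Suppose that $y$ is flat, that $F(y)>2\epsilon$, and that the answers have the accuracy stated in the lemma. Let $g$ be a subgradient of $F$ at $y$.

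Each $g_i$ lies between the backward and forward difference quotients, which differ by at most $\tau F(y)$. Moreover $F(y+h\mathbf e_i)\le3F(y)$, and each answer has error at most $3\delta$ times the true value. Thus $|\hat g_i-g_i|\le(\tau+12\delta/h)F(y)=2\tau F(y)$. For $x\in S\cap\mathbb B$, it follows that
$$
\langle\hat g,x-y\rangle\le F(x)-F(y)+4\tau\sqrt d\,F(y)\le-\tfrac14F(y)+\tfrac15F(y)<0 .
$$
So the cut retains $S$ if the current ellipsoid contains it. By the volume bound, the search can fail only if every run draws a point that is not flat.

*Most points are flat.* On a grid line in direction $i$, write $F_j$ for the successive values. The increments $D_j=F_{j+1}-F_j$ are nondecreasing, and (14) is violated at $j$ when $D_j-D_{j-1}>\tau hF_j$.

Let $j_1<\dots<j_p$ be violations with $D_{j-1}\ge0$ and $F_j\in[a,2a)$. Then $D_{j_l}\ge l\tau ha$ for each $l$, and so
$$
a>F_{j_p}-F_{j_1}\ge\tau ha\,p(p-1)/2 .
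$$
Hence $p\le1+\sqrt{2/(\tau h)}$. Violations with $D_j\le0$ are symmetric, and at most one index has $D_{j-1}<0<D_j$. The range of $F$ is covered by $\mathcal O(\log T)$ intervals $[a,2a)$, and each line has at least $r/h$ grid points. A union bound over directions gives
$$
\mathbb P(y\text{ is not flat})=\mathcal O\big(d\log T\,\sqrt{h/\tau}\,/r\big).
$$
Choose $1/h=\mathrm{poly}$ so that this is at most $1/(2L)$. Conditionally on the past, each run then draws only flat points with probability at least $1/2$. The search fails with probability at most $T^{-2}$. ∎
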